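\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rec}{rec}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A short proof that the two-halfspace closure is polyhedral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
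Basu and Jiang showed that the two-halfspace closure of a rational polyhedron is a rational polyhedron. Their argument rests on three theorems about split cuts, among them the polyhedrality of the split closure. We give a short proof that needs none of the three. Each relevant cut is justified by a single split disjunction, and discarding the integer parts of the multipliers of that disjunction moves it into an explicit finite list. The proof also yields a formula: the two-halfspace closure is the intersection of the Chv\'atal-Gomory closures of the disjunctive hulls given by this list.
\end{abstract}

\section{Closures and their finite descriptions}

The integer hull $P_I:=\conv(P\cap\Z^n)$ of a rational polyhedron $P\subseteq\R^n$ can be approximated from outside by the integer hulls of simpler sets containing $P$. Intersecting $H_I$ over all rational halfspaces $H\supseteq P$ gives the {\it Chv\'atal-Gomory (CG) closure} $\cC(P)$, which is a rational polyhedron~\cite{chvatal,schrijver80}. The textbook reason is brief. A CG cut comes from a nonnegative combination of the constraints of $P$. Nothing is lost by discarding the integer parts of the multipliers, and after this only finitely many cuts remain~\cite[Lemma 5.13]{ccz}. The purpose of this note is to show that the same reason applies to relaxations by two halfspaces.

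\paragraph{Two halfspaces.} The following definition and theorem are due to Basu and Jiang~\cite{bj}.

\begin{definition}
The {\it two-halfspace closure} $\cT(P)$ is the intersection of the sets $(H_1\cap H_2)_I$ over all pairs of rational halfspaces $H_1,H_2$ containing $P$.
\end{definition}

\begin{theorem}\label{thm:main}
For every rational polyhedron $P\subseteq\R^n$, the set $\cT(P)$ is again a rational polyhedron.
\end{theorem}

Our proof attaches a split disjunction to each cut and reduces the multipliers of the {\it disjunction}, leaving the cut as it is. To describe the outcome, call a function {\it integral} if it has the form $x\mapsto\langle a,x\rangle-\delta$ with $a\in\Z^n$ and $\delta\in\Z$. Write
\[
P=\{x\in\R^n: s_1(x)\ge0,\ \ldots,\ s_m(x)\ge0\}
\]
with integral functions $s_1,\ldots,s_m$, and put
\begin{equation}\label{eq:G}
\cG:=\Big\{g \text{ integral}:\ g=u_0+\sum_{i=1}^m u_is_i\ \text{ for some } u_0,\ldots,u_m\in(-1,1)\Big\}.
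\end{equation}
The coefficients of these functions are bounded integers, so $\cG$ is finite. It contains the zero function. We will see that the disjunctions ``$g\le0$ or $g\ge1$'' with $g\in\cG$ suffice for all pairs $H_1,H_2$.

\paragraph{The relation to split cuts.} For a convex set $X$ and an integral function $g$, let
\[
X^g:=\conv\{x\in X: g(x)\le0\text{ or }g(x)\ge1\}.
\]
The {\it split closure} $\cS(X)$ of Cook, Kannan and Schrijver~\cite{cks} is the intersection of all the sets $X^g$. We write $\cS^k$ and $\cT^k$ for the $k$-fold iterates of the two closures. The proof of Theorem~\ref{thm:main} gives an exact formula for $\cT(P)$, from which the comparison in~\cite[Corollary 1.4]{bj} can be recovered.

\begin{corollary}\label{cor:formula}
Every rational polyhedron $P$ satisfies
\[
\cT(P)=\bigcap_{g\text{ integral}}\cC(P^g)=\bigcap_{g\in\cG}\cC(P^g).
\]
Moreover, $\cS^{2k}(P)\subseteq\cT^k(P)\subseteq\cS^k(P)$ for every $k\ge0$.
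\end{corollary}

\paragraph{A comparison with earlier work.} Basu and Jiang prove that $\cS(P)$ is determined by the split closures of the two-dimensional projections of $P$. Using a theorem of Andersen, Cornu\'ejols and Li~\cite{acl}, which reduces split closures to simplicial cones, they deduce that $\cT(P)$ is obtained from $\cS(P)$ by adding a family of CG cuts. They then invoke the polyhedrality of $\cS(P)$~\cite{cks}, and Averkov's finite domination theorem~\cite{averkov}, which rests on the Gordan-Dickson lemma. We neither cite nor reprove any of these results in our proof. The split closure plays no part in it, and the finiteness comes from the rounding step in Lemma~\ref{lem:main} together with Meyer's theorem on integer hulls.

Several ingredients are borrowed. The planar observation in Proposition~\ref{prop:plane} is a coordinate form of the construction in the proof of~\cite[Theorem A.3]{bj}, a result credited there to~\cite{bcdj}. It is the one step that the two proofs share. Bounding multipliers was used for the split closure by Dash, G\"unl\"uk and Lodi~\cite{dgl}; see also Vielma~\cite{vielma}. Justifying an inequality $f\le0$ by examining $P\cap\{f\ge1\}$ is the verification scheme of Dey and Pokutta~\cite{dp}. Proposition~\ref{prop:one} is a form of the classical polyhedrality of the CG closure, and viewing cuts as the integer points of an auxiliary polyhedron follows Bockmayr and Eisenbrand~\cite{be}. What we add is that the disjunction behind a two-halfspace cut can be rounded into $\cG$ without losing the cut, and the formula for $\cT(P)$ that results.

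\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:formula}}

If $P$ is $\emptyset$ or $\R^n$, every set in the two statements equals $P$, so we exclude these cases. We use four textbook facts, all found in~\cite{schrijver86}.

\begin{enumerate}
\item {\it Farkas' lemma.} Every rational halfspace containing $P$ contains a halfspace $\{\sum_i\lambda_is_i\ge0\}$ with rational $\lambda_i\ge0$. Also, given two disjoint nonempty rational polyhedra, some rational halfspace contains the first and misses the second.
\item {\it The Minkowski-Weyl theorem.} The rational polyhedra are exactly the sets $\conv(V)+\cone(E)$, where $V$ and $E$ are finite sets of rational vectors.
\item {\it Meyer's theorem}~\cite{meyer}. The integer hull of a rational polyhedron is a rational polyhedron. If it is nonempty, the two have the same recession cone.
\item {\it Hermite normal form.} Rational linear forms that span a space of dimension $d$ depend only on $x_1,\ldots,x_d$ after a suitable change of coordinates.
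\end{enumerate}
A {\it change of coordinates} always means a map $x\mapsto Ux+z$ with $U$ unimodular and $z\in\Z^n$. It preserves $\Z^n$ and does not affect which functions are integral or which belong to $\cG$.

\begin{definition}
Let $f$ and $g$ be integral functions. We say that $g$ {\it certifies} $f$ if
\[
x\in P,\ f(x)\ge1\quad\Longrightarrow\quad 0<g(x)<1.
\]
Let $R_g:=\{x\in\R^n: f(x)\le0\text{ for every $f$ certified by $g$}\}$.
\end{definition}

Note that the zero function certifies $f$ whenever $f<1$ on $P$.

\begin{prop}\label{prop:valid}
$\cT(P)\subseteq R_g$ for every integral function $g$.
\end{prop}

\begin{proof}
If $g$ certifies $f$, then $P$ misses the two rational polyhedra
\[
W_1:=\{f\ge1,\ g\le0\}\qquad\text{and}\qquad W_2:=\{f\ge1,\ g\ge1\}.
\]
Choose a rational halfspace $H_j\supseteq P$ that misses $W_j$, for $j=1,2$ (any one will do if $W_j=\emptyset$). Every integer point with $f>0$ lies in $W_1\cup W_2$. Hence $f\le0$ on $(H_1\cap H_2)_I\supseteq\cT(P)$.
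\end{proof}

\begin{prop}\label{prop:one}
$R_g$ is a rational polyhedron for every integral function $g$.
\end{prop}

\begin{proof}
An integral function $f(x)=\langle a,x\rangle-\delta$ is certified by $g$ exactly when $f<1$ on both $P\cap\{g\le0\}$ and $P\cap\{g\ge1\}$. Let $V$ and $E$ collect the points and the directions in Minkowski-Weyl representations of these two polyhedra, omitting any that is empty. If $N$ is a common denominator for the points of $V$, the condition reads
\[
\langle a,v\rangle-\delta\le1-\tfrac1N\quad(v\in V),\qquad\langle a,e\rangle\le0\quad(e\in E).
\]
So the certified pairs $(a,\delta)$ are the integer points of a rational polyhedron, and $(0,0)$ is one of them. By Meyer's theorem their convex hull is $\conv(V')+\cone(E')$ for finite sets $V',E'\subseteq\Q^{n+1}$. Since $\langle a,x\rangle-\delta$ is linear in $(a,\delta)$, we get $R_g=\{x:\langle a,x\rangle\le\delta\text{ for all }(a,\delta)\in V'\cup E'\}$.
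\end{proof}

\begin{prop}\label{prop:plane}
Let $C\subseteq\R^2$ be a convex set that contains $(0,0)$ and $(1,0)$, but no integer point on the line $y_2=1$. Then there is $k\in\Z$ such that $0<y_1-ky_2<1$ for all $y\in C$ with $y_2\ge1$.
\end{prop}

\begin{proof}
The interval $J:=\{t:(t,1)\in C\}$ contains no integer, so $J\subseteq(k,k+1)$ for some $k\in\Z$. Let $y\in C$ with $y_2\ge1$. The segments from $y$ to $(0,0)$ and to $(1,0)$ show that $y_1/y_2$ and $1+(y_1-1)/y_2$ lie in $J$. Therefore $y_1>ky_2$ and $y_1-1<ky_2$.
\end{proof}

The next lemma is the heart of the proof. Proposition~\ref{prop:plane} traps the tip of a planar cone inside a split. A point of $P$ is reached from the apex by one step for each constraint, and if it lies over the tip, it stays there when the steps are shortened. We shorten them until the multipliers are less than one in absolute value.

\begin{lemma}\label{lem:main}
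If $H_1,H_2$ are rational halfspaces containing $P$, then $\bigcap_{g\in\cG}R_g\subseteq(H_1\cap H_2)_I$.
\end{lemma}

\begin{proof}
Shrinking the halfspaces only strengthens the claim. By Farkas' lemma we may thus assume that $H_j=\{h_j\ge0\}$, where $h_1=\sum_i\lambda_is_i$ and $h_2=\sum_i\mu_is_i$ with rational $\lambda_i,\mu_i\ge0$. Put $Q:=H_1\cap H_2$. It suffices to describe $Q_I$ by inequalities $f\le0$ in which each $f$ is certified by a member of $\cG$.

If the normals of $H_1$ and $H_2$ are linearly dependent, then in suitable coordinates $Q=\{\alpha\le x_1\le\beta\}$, with one bound possibly absent. So $Q_I$ is described by $\lceil\alpha\rceil-x_1\le0$ and $x_1-\lfloor\beta\rfloor\le0$. The left-hand sides are less than $1$ on $P$, so $0\in\cG$ certifies them.

Otherwise, in suitable coordinates, $Q=C\times\R^{n-2}$ and $Q_I=C_I\times\R^{n-2}$, where $C=p+K$ is a translate of a pointed two-dimensional rational cone $K$. The set $C$ contains integer points, so by Meyer's theorem $C_I$ is a rational polyhedron with recession cone $K$. It is two-dimensional with integer vertices, and hence each of its edges contains at least two integer points.

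Fix an edge. Choose coordinates in the plane so that the edge contains $(0,0)$ and $(1,0)$ and its inequality is $x_2\le0$. We must certify $f(x):=x_2$. Proposition~\ref{prop:plane} applies to $C$, and after taking $x_1-kx_2$ as the new first coordinate we have
\begin{equation}\label{eq:tip}
y\in C,\ y_2\ge1\quad\Longrightarrow\quad0<y_1<1.
\end{equation}
Every $d\in K=\rec(C_I)$ has $d_2\le0$. So if $p_2<1$, then $f<1$ on $Q\supseteq P$, and $0\in\cG$ certifies $f$. We may therefore assume $p_2\ge1$, and then $0<p_1<1$ by~\eqref{eq:tip}.

The map $(x_1,x_2)\mapsto(h_1(x),h_2(x))$ is an affine bijection of the plane that carries $C$ onto the nonnegative quadrant. Inverting it gives $r^1,r^2\in K$ such that, for all $x\in\R^n$,
\begin{equation}\label{eq:steps}
(x_1,x_2)=p+h_1(x)\,r^1+h_2(x)\,r^2=p+\sum_{i=1}^m s_i(x)\,d^i,\qquad\text{where } d^i:=\lambda_ir^1+\mu_ir^2\in K.
\end{equation}
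Round the first coordinate $d^i_1$ toward zero to get an integer $z_i$. The remainder $d^i_1-z_i$ lies in $(-1,1)$ and equals $\theta_id^i_1$ for some $\theta_i\in[0,1]$. Define
\[
y(x):=p+\sum_{i=1}^m\theta_i\,s_i(x)\,d^i,
\]
and let $g(x)$ be the first coordinate of $y(x)$. By~\eqref{eq:steps},
\[
g(x)=p_1+\sum_{i=1}^m(d^i_1-z_i)\,s_i(x)=x_1-\sum_{i=1}^m z_i\,s_i(x).
\]
The second expression shows that $g$ is integral, and the first then shows that $g\in\cG$.

Finally, let $x\in P$ with $x_2\ge1$. Since all $s_i(x)\ge0$, we have $y(x)\in p+K=C$. Since also $d^i_2\le0$ and $\theta_i\le1$, comparison with~\eqref{eq:steps} gives $y_2(x)\ge x_2\ge1$. Now~\eqref{eq:tip} yields $0<g(x)<1$. Thus $g$ certifies $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:valid} and Lemma~\ref{lem:main} give
\begin{equation}\label{eq:chain}
\cT(P)\ \subseteq\bigcap_{g\text{ integral}}R_g\ \subseteq\ \bigcap_{g\in\cG}R_g\ \subseteq\ \cT(P).
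\end{equation}
The set $\cG$ is finite, and each $R_g$ is a rational polyhedron by Proposition~\ref{prop:one}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:formula}]
Each $P^g$ is a rational polyhedron; this standard fact is proved in Appendix~\ref{app:hull}. So $\cC(P^g)$ is described by the inequalities $f\le0$ with $f$ integral and $f<1$ on $P^g$. These are the functions certified by $g$. Hence $\cC(P^g)=R_g$, and the formula follows from~\eqref{eq:chain}.

As $\cC(P^g)\subseteq P^g$, the formula gives $\cT(P)\subseteq\cS(P)$. If $g$ certifies $f$, then $f<1$ on $\cS(P)\subseteq P^g$, and so $f\le0$ on $(\cS(P))^f\supseteq\cS^2(P)$. Thus $\cS^2(P)\subseteq\cT(P)$. The general case follows by induction on $k$: apply these two inclusions to the rational polyhedron $\cT^k(P)$ and use that $\cS$ is monotone under inclusion.
\end{proof}

\section{Example that shows one split replacing infinitely many}

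The rounded function $g$ need not be a function of $h_1$ and $h_2$. This freedom allows one disjunction to serve infinitely many two-dimensional projections.

\begin{example}
Let $P\subseteq\R^3$ be given by $s_1=4x_1-x_2$, $s_2=4-4x_1-x_2$ and $s_3=x_3$. For an integer $t\ge0$, take $h_1=s_1+8ts_3$ and $h_2=s_2$, and put $g_t:=x_1+tx_3$ and $f_t:=x_2-4tx_3$.
\end{example}

\noindent{\bf Claim:} For every $t$, the inequality $f_t\le0$ defines a facet of $(H_1\cap H_2)_I$ and is not a CG cut for $P$. The function $f_t$ is certified by $g_t$, and also by $x_1\in\cG$.

\begin{proof}
In the coordinates $(g_t,f_t,x_3)$ we have $h_1=4g_t-f_t$ and $h_2=4-4g_t-f_t$. So $H_1\cap H_2$ contains the lines $(g_t,f_t)=(0,0)$ and $(g_t,f_t)=(1,0)$, and on $H_1\cap H_2$ the condition $f_t\ge1$ forces $\frac14\le g_t\le\frac34$. Hence $f_t\le0$ defines a facet and $g_t$ certifies $f_t$. It is not a CG cut, because $f_t=2$ at the point $(\frac12,2,0)\in P$.

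Discarding the integer parts of the multipliers in $g_t=\frac12+\frac18s_1-\frac18s_2+ts_3$ leaves $x_1\in\cG$. If $x\in P$ and $f_t(x)\ge1$, then $x_2\ge1$, and so $\frac14\le x_1\le\frac34$.
\end{proof}

\section{Future directions}

Basu and Jiang conjecture that the closure defined by $k$ halfspaces is polyhedral for every $k$~\cite[Conjecture 1]{bj}. Our argument does not settle this. The representation~\eqref{eq:steps} and the shortening of its steps make sense for simplicial cones of any dimension, but Proposition~\ref{prop:plane} is special to the plane: in higher dimensions, a convex set without integer points need not lie in a split. Certificates built from several integral functions seem to be needed. The finiteness theorem of Dash, G\"unl\"uk and Mor\'an for lattice closures~\cite{dgm} may be useful in handling them.

\appendix

\section{Convex hull of a single split disjunction}\label{app:hull}

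The following known fact (compare~\cite[Lemma 2.2]{averkov}) is used only for Corollary~\ref{cor:formula}.

\begin{prop}
If $P$ is a rational polyhedron and $g$ is integral, then $P^g$ is a rational polyhedron.
\end{prop}

\begin{proof}
Let $X:=\{x\in P:g(x)\le0\text{ or }g(x)\ge1\}$, which we may assume is nonempty. Take $V\subseteq X$ as in the proof of Proposition~\ref{prop:one}. Then $X\subseteq\conv(V)+\rec(P)$. Conversely, let $v\in V$ and $r\in\rec(P)$. Along the ray $v+tr$, $t\ge0$, the function $g$ is constant or tends to $\pm\infty$. So $v+tr\in X$ for all large $t$, and $v+r\in P^g$ by convexity. Hence $P^g=\conv(V)+\rec(P)$.
\end{proof}

\end{document}
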